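# A Lookahead Threshold for Accelerating SGD on Least Squares with Momentum in [0,1]

Claude

*Autonomous unpublished manuscript*

**Abstract**

With constant parameters, heavy ball and Nesterov momentum can fail to accelerate stochastic gradient descent (SGD). A common remedy is to change the parameters during training. We prove that, in the worst case, this gives no polynomial speedup as long as the momentum stays in $[0,1]$, and we identify what is missing.

Consider methods that evaluate the gradient $\alpha_k$ steps ahead along the current velocity. Heavy ball and Nesterov momentum have $\alpha_k\le1$. Let $\kappa$ and $\tilde\kappa$ be the condition number and the statistical condition number of the mini-batch gradient, with $\kappa$ large and $\ln^{10}\kappa\le\tilde\kappa\le\kappa$. We construct a Gaussian least-squares problem on which the last iterate needs $\Omega(\kappa/\ln\kappa)$ iterations to reduce the excess risk fiftyfold, for all nonnegative learning rates, all momenta in $[0,1]$, and all $0\le\alpha_k\le\tilde\kappa/\ln^{10}\kappa$. For predetermined schedules, this holds in expectation at every fixed batch size. For batch sizes of at least $(\kappa/\tilde\kappa)\ln^{10}\kappa$, it holds with high probability for every adaptive rule, even one that knows the solution.

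A lookahead of at most $2\tilde\kappa$ already gives the known accelerated complexity $\tilde{\mathcal O}(\sqrt{\kappa\tilde\kappa})$, so the threshold is $\tilde\kappa$ up to logarithms. The order $\kappa/\ln\kappa$ is attained by a repeated descending warmup when $\tilde\kappa\le\sqrt\kappa$.

## 1 Introduction

Fitting a linear model to a stream of data-label pairs $(\mathbf x,y)$ means solving

$$\min_{\mathbf w\in\mathbb R^d}R(\mathbf w):=\tfrac12\,\mathbb E(\langle\mathbf x,\mathbf w\rangle-y)^2 .$$

The standard solver is SGD, which follows a mini-batch estimate of $\nabla R$. It is usually combined with momentum. We study the update

$$\mathbf q^k=\mathbf w^k+\alpha_k(\mathbf w^k-\mathbf w^{k-1}),\qquad \mathbf w^{k+1}=\mathbf w^k-\gamma_k\mathbf g^k+\beta_k(\mathbf w^k-\mathbf w^{k-1}),\tag{1}$$

where $\mathbf g^k$ is the mini-batch gradient at $\mathbf q^k$. We call $\alpha_k$ the *lookahead*. The choice $\alpha_k=0$ is stochastic heavy ball (SHB) [Polyak, 1964], and $\alpha_k=\beta_k$ is the method of Nesterov [1983].

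**Algorithm 1** Stochastic Momentum with Lookahead

> **Require:** batch size $m$
> **Initialization:** $\mathbf w^{-1}=\mathbf w^0$
> **for** $k=0,1,\dots$
>   **step 1:** choose $\alpha_k\ge0$
>   **step 2:** draw $m$ fresh samples and compute $\mathbf g^k$ at $\mathbf q^k$
>   **step 3:** choose $\gamma_k\ge0$ and $\beta_k\in[0,1]$, and apply (1)
> **end for**

Deng et al. [2024] observed that SHB with $\beta$ near 1 starts fast and then becomes slow and unstable. They proposed a descending warmup of $\beta$ to keep the speed without the instability. They also asked what happens for Nesterov momentum, with and without restarts. These are cases of one question: can any way of tuning the two methods deliver acceleration under sampling noise?

### 1.1 A First Calculation: Inefficiency of Heavy Ball

The following approximation is motivation only and is not used in the proofs. Take Gaussian features with covariance eigenvalues $\lambda_i$, constant parameters, and small steps. The risk creates gradient noise, and the noise creates new risk. The gain of this loop is roughly

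$$\frac1{2m}\sum_{i=1}^d\frac{\gamma\lambda_i\,(1+\alpha^2\gamma\lambda_i)}{1-\beta+\alpha\gamma\lambda_i},$$

and stability requires it to be below 1.

**Observations Summary:**

- For $\alpha=0$, the effective learning rate $\gamma/(1-\beta)$ has the same limit as the learning rate of SGD.
- For $\alpha$ of order $d/m$, the gain can stay below 1 even as $\beta\to1$.
- The calculation says nothing about changing parameters. A rule may be unstable for a while, take huge steps, coast, and restart.

### 1.2 Contributions

The condition numbers $\kappa,\tilde\kappa$ are defined in Section 2.2, and SGD converges on the time scale $\kappa$. Our lower bounds assume that $\kappa$ is large and $\ln^{10}\kappa\le\tilde\kappa\le\kappa$. They concern the last iterate of Algorithm 1 with $\alpha_k\le\tilde\kappa/\ln^{10}\kappa$.

- **All predetermined schedules.** For each batch size, one Gaussian problem forces every schedule to use $\Omega(\kappa/\ln\kappa)$ iterations to reduce the expected risk fiftyfold. The learning rates need not be bounded, monotone, or stable. See Section 3.1.
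- **All adaptive rules.** When $m\ge(\kappa/\tilde\kappa)\ln^{10}\kappa$, the same bound holds with high probability for every adaptive rule. This covers line searches, Polyak step sizes, adaptive momentum in $[0,1]$, and adaptive restarts. See Section 3.2.
- **A threshold in the lookahead.** Accelerated SGD [Jain et al., 2018] can be written as (1) with $\alpha\le2\tilde\kappa$. Our limit on the lookahead is therefore sharp up to logarithms. See Section 3.3.
- **The logarithm is necessary.** For $\tilde\kappa\le\sqrt\kappa$, SHB with a repeated descending warmup reaches constant accuracy in $\mathcal O(\kappa/\ln\kappa)$ iterations. See Section 4.

### 1.3 Related Work

The closest lower bounds concern constant parameters. Kidambi et al. [2018] gave a two-dimensional regression problem on which SHB is no faster than SGD. They conjectured the same for Nesterov momentum, and Liu and Belkin [2020] proved a result of that kind. Paquette and Paquette [2021] reached a similar conclusion for SHB in a high-dimensional limit. Morwani et al. [2026] bounded the mean-square rate of SHB for every Gaussian spectrum and batch size. These arguments study a fixed transition operator, so they do not apply to schedules or adaptive rules. SHB does accelerate once the batch makes the noise small [Bollapragada et al., 2022], a regime that our lower bounds exclude.

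Changing the momentum during training has been proposed through restarts [Wang et al., 2022], adaptive rules [Sun et al., 2021], descending warmup [Deng et al., 2024], and optimal control [Bordelon and Mori, 2026]. With exact gradients and non-quadratic objectives, Goujaud et al. [2023] ruled out acceleration of heavy ball with constant parameters. Ma and Zhang [2026] ruled out Nesterov's rate for predetermined heavy ball schedules. Our weights $\eta_{t,s}$ are their terminal gradient weights, and our windows resemble their well-retained blocks. Their hard function depends on the schedule, whereas ours is a fixed quadratic whose difficulty comes from noise.

The family (1) appears in [Lessard et al., 2016]. The number $\tilde\kappa$ and the rate $\sqrt{\kappa\tilde\kappa}$ are due to Jain et al. [2018]. Taking the dimension larger than the horizon, so that new directions are orthogonal, goes back to Nemirovski and Yudin [1983].

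## 2 Preliminaries

### 2.1 Notation

We write $\mathbf A=\nabla^2R$, $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^\top\mathbf A\mathbf v$, and $\mathbf w^*$ for the minimizer. The quantity $\mathcal E_t:=\|\mathbf w^t-\mathbf w^*\|_{\mathbf A}^2$ is twice the excess risk. The area spanned by two vectors is $\|\mathbf u\wedge\mathbf v\|$, and $[r,t)$ is an interval of integers. We put $\ell:=\ln\kappa$. The letters $c,C$ denote positive absolute constants that may change between lines.

A *schedule* is a deterministic sequence $(\alpha_k,\beta_k,\gamma_k)$. An *adaptive rule* may choose these numbers using $\mathbf A$, $\mathbf w^*$, independent randomness, and all samples drawn so far in Algorithm 1. In particular, $\gamma_k$ and $\beta_k$ may depend on batch $k$.

### 2.2 Assumptions

**Assumption 1.** *We have $\mu\mathbf I\preceq\mathbf A\preceq L\mathbf I$ with $\mu>0$. Given the past, the noise $\boldsymbol\zeta^k=\mathbf g^k-\nabla R(\mathbf q^k)$ has mean zero and satisfies*

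$$\mathbb E\|\boldsymbol\zeta^k\|^2\le L\|\mathbf q^k-\mathbf w^*\|_{\mathbf A}^2,\qquad \mathbb E\|\boldsymbol\zeta^k\|_{\mathbf A^{-1}}^2\le\tilde\kappa\|\mathbf q^k-\mathbf w^*\|_{\mathbf A}^2,$$

*where $1\le\tilde\kappa\le\kappa:=L/\mu$.*

This is the mini-batch form of the conditions of Jain et al. [2018] for exact labels. Under it, SGD with $\gamma=1/(2L)$ contracts $\mathbb E\|\mathbf w^k-\mathbf w^*\|^2$ by $1-1/(2\kappa)$ per step. The next assumption is used only for lower bounds.

**Assumption 2.** *The number $\kappa$ exceeds an absolute constant, and $\ell^{10}\le\tilde\kappa\le\kappa$. For all $k$,*

$$\gamma_k\ge0,\qquad 0\le\beta_k\le1,\qquad 0\le\alpha_k\le\bar\alpha:=\tilde\kappa/\ell^{10}.$$

Since $\bar\alpha\ge1$, both SHB and Nesterov momentum are included. The bound on $\beta_k$ refers to the form (1). A momentum buffer with decay $\beta$ and outer learning rates $\eta_k$ has $\beta_k=\beta\eta_k/\eta_{k-1}$, so it is covered when $\beta\eta_k\le\eta_{k-1}$.

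## 3 Tuning Gives No Polynomial Speedup When the Lookahead Is Short

We first define the hard problem. Put

$$D=\tilde\kappa/\ell^9,\qquad n=D\ell^7,\qquad L=16D,\qquad \mu=L/\kappa .$$

Then $\ell\le D\le\kappa$ and $\bar\alpha=D/\ell$. The spectrum has blocks $j=0,\dots,J$:

$$\lambda_0=1,\ \ n_0=D;\qquad \lambda_j=2^{J-j}\mu,\ \ n_j=n\quad(1\le j\le J).$$

Choose $J$ so that $D/2<n\lambda_1\le D$. Then $1\le J\le2\ell$.

The problem $\mathcal G(\kappa,\tilde\kappa,m)$ has batch size $m$, features $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf A)$, and labels $y=\langle\mathbf x,\mathbf w^*\rangle$. The eigenvalue $\lambda_j$ of $\mathbf A$ has multiplicity $d_j=\lceil4mn_j\rceil$. Let $\mathbf e_{j,s}$ be the component of $\mathbf A^{1/2}(\mathbf w^s-\mathbf w^*)$ in block $j$. We start from $\|\mathbf e_{J,0}\|^2=1$ and $\|\mathbf e_{j,0}\|^2=1/\kappa$ for $j<J$.

**Main Techniques.** Both lower bounds reduce to one deterministic recursion. In it, each block is a Hilbert space, $\mathbf e_{j,-1}=\mathbf e_{j,0}$ has the norm given above, and

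$$\begin{aligned}\mathbf y_{j,s}&=\mathbf e_{j,s}+\alpha_s(\mathbf e_{j,s}-\mathbf e_{j,s-1}),\\ \mathbf e_{j,s+1}&=\mathbf e_{j,s}+\beta_s(\mathbf e_{j,s}-\mathbf e_{j,s-1})-\gamma_s\lambda_j(\mathbf y_{j,s}+\sigma_{j,s}\boldsymbol\xi_{j,s}).\end{aligned}\tag{2}$$

The vectors $\boldsymbol\xi_{j,0},\boldsymbol\xi_{j,1},\dots$ are orthonormal and orthogonal to $\mathbf e_{j,0}$. The blocks interact through the noise levels $\sigma_{j,s}\ge0$, which satisfy

$$n_j\rho_s\le\sigma_{j,s}^2\le20\,n_j\rho_s,\qquad \rho_s:=\sum_j\|\mathbf y_{j,s}\|^2 .\tag{3}$$

For the three lemmas, let Assumption 2 hold and suppose that $\beta_s$ and $\sigma_{j,s}$ are positive for $s<t$. Fix a block and drop the index $j$. Define

$$b_{-1}=1,\quad b_s=\beta_sb_{s-1},\quad X_t=\sum_{0\le s<t}b_s,\quad a_s=\frac{\gamma_s}{b_s},\quad \mathbf p_s=\frac{\mathbf e_s-\mathbf e_{s-1}}{b_{s-1}},\quad \eta_{t,s}=a_s(X_t-X_s).$$

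The sequence $b_s$ is nonincreasing. Multiplying it by a constant does not change $\eta_{t,s}$. The recursion becomes $\mathbf p_{s+1}=\mathbf p_s-a_s\lambda(\mathbf y_s+\sigma_s\boldsymbol\xi_s)$, so for $k\ge r$,

$$\mathbf e_k=\mathbf e_r+(X_k-X_r)\mathbf p_r-\lambda\sum_{r\le s<k}\eta_{k,s}(\mathbf y_s+\sigma_s\boldsymbol\xi_s).\tag{4}$$

Let $\delta_s$ be the distance from the origin to $\mathbf e_s+\mathbb R\,\mathbf p_s$. Let $\delta_s^+\ge\delta_s$ be the distance to the ray $\mathbf e_s+[0,\infty)\,\mathbf p_s$. The first lemma limits how accurately the velocity can point at the solution.

**Lemma 1.** *In every block, $\delta_t^{-2}\le\|\mathbf e_0\|^{-2}+\sum_{s<t}\sigma_s^{-2}$.*

The second shows that error persists until enough progress has been made. A single step counts for at most $1/n$, however large it is.

**Lemma 2.** *In a block $j\ge1$, suppose that $\sum_{r\le s<t}\min\{\lambda\eta_{t,s},1/n\}\le1/32$. Then*

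$$\min\{\|\mathbf e_t\|^2,\|\mathbf y_t\|^2\}\ge\frac1{10}\Big((\delta_r^+)^2+\lambda^2\sum_{r\le s<t}\eta_{t,s}^2\sigma_s^2\Big).$$

The third describes the instability of momentum close to 1 for arbitrary learning rates. It tracks the area $\Delta_s:=\|\mathbf e_s\wedge\mathbf p_s\|=\delta_s\|\mathbf p_s\|$.

**Lemma 3.** *There is an absolute constant $B\ge1$ with the following property. Define the mass of a step as $\hat\gamma_s=\min\{\gamma_s,8B/D^2\}$. In block $0$, suppose that $\Delta_r>0$ and, after rescaling, $b_s\in[1,2]$ for $r-1\le s<t$.*

*(i) If $\sum_{r\le s<t}\hat\gamma_s\le2B/D$, then $\Delta_s^2\ge\Delta_r^2/2$ for all $r\le s\le t$.*

*(ii) If this sum is also at least $B/D$, then $\Delta_s^2\ge2\Delta_r^2$ for some $r<s\le t$.*

Together they give the core estimate.

**Proposition 1.** *There is an absolute constant $c_0>0$ such that, with $T_0=\lfloor c_0\kappa/\ell\rfloor$, every solution of (2)–(3) under Assumption 2 satisfies*

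$$\|\mathbf e_{J,t}\|^2\ge F_t:=\tfrac1{10}\,\kappa^{-2\lfloor t/T_0\rfloor}.$$

The proof rules out two ways of moving quickly in the flattest block. Many steps under weak friction blow up block $0$. Short bursts of large steps blow up one of the intermediate blocks. In either case, the resulting noise restores the error in the flattest block. All proofs are in the appendix.

### 3.1 Why Schedules Do Not Help

**Theorem 1.** *Let Assumption 2 hold and let $m\ge1$. The problem $\mathcal G(\kappa,\tilde\kappa,m)$ satisfies Assumption 1. On it, every schedule satisfies*

$$\mathbb E\,\mathcal E_t\ge\tfrac1{40}\,\kappa^{-2\lfloor t/T_0\rfloor}\,\mathcal E_0\qquad\text{for all }t\ge0.$$

Reaching relative accuracy $\epsilon\le1/50$ therefore takes

$$\Omega\Big(\frac{\kappa}{\ln\kappa}+\frac{\kappa\ln(1/\epsilon)}{\ln^2\kappa}\Big)$$

iterations. The schedule may be designed with full knowledge of the problem and the horizon. The theorem applies in particular to descending warmup and to Nesterov momentum with scheduled restarts.

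### 3.2 Why Adaptive Rules Do Not Help

**Theorem 2.** *Let Assumption 2 hold and let $1\le T\le m\tilde\kappa/\ell^{10}$. For every adaptive rule on $\mathcal G(\kappa,\tilde\kappa,m)$, with probability at least $1-CTe^{-cm}$,*

$$\mathcal E_t\ge\tfrac1{40}\,\kappa^{-2\lfloor t/T_0\rfloor}\,\mathcal E_0\qquad\text{for all }t\le T.$$

For $m\ge(\kappa/\tilde\kappa)\ell^{10}$, the theorem covers the first $\kappa$ iterations with failure probability tending to zero. The dimension grows with $m$, so the noise stays strong: $m$ is always below $\mathrm{Tr}(\mathbf A)/\lambda_{\max}(\mathbf A)$. Since the rule may know $\mathbf w^*$, the obstacle lies in the form of the update and cannot be removed by better estimates of the parameters.

Some condition on $m$ is natural here. For $m=1$, the gradients of one sample at different points are parallel. A learning rate that sees the sample can then imitate any lookahead, up to sign.

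### 3.3 Why a Lookahead of Order $\tilde\kappa$ Is Enough

The next result is the acceleration theorem of Jain et al. [2018] for exact labels, rewritten in the form (1). The rate is theirs. We include it to read off the lookahead.

**Theorem 3.** *Let Assumption 1 hold. Put $\theta=1/(2\sqrt{\kappa\tilde\kappa})$ and $Q=\sqrt{\kappa/\tilde\kappa}$, and use the constant parameters*

$$\beta=\frac{1-\theta}{1+\theta},\qquad \alpha=\frac{1-\theta}{\theta(Q+1)}\le2\tilde\kappa,\qquad \gamma=\frac{\beta}{2L\alpha}.$$

*Then $\mathbb E\,\mathcal E_t\le4\kappa(1-\theta)^t\mathcal E_0$.*

To see the threshold, fix $0<a<1$, let $\tilde\kappa=\kappa^a$, and allow lookaheads up to $\kappa^b$. At constant accuracy $\epsilon\le1/50$, the best worst-case complexity is at least $\kappa^{1-o(1)}$ for every $b<a$. It is at most $\kappa^{(1+a)/2+o(1)}$ for every $b>a$. The exponent thus jumps at $b=a$.

## 4 Descending Warmup

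The factor $\ln\kappa$ in $T_0$ leaves room for a small gain. A repeated, two-level version of the descending warmup of Deng et al. [2024] achieves it. Put

$$M=\frac{\ln(\kappa/\tilde\kappa)}{1200},\quad \gamma=\frac{M^2}{\kappa L},\quad \overline\beta=1-\frac M\kappa,\quad \underline\beta=1-\frac{216M^2}{\kappa},\quad K=\Big\lceil\frac{7\kappa}M\Big\rceil .$$

**Algorithm 2** SHB with Repeated Descending Warmup

> **Require:** $\gamma,\overline\beta,\underline\beta,K$ as above, and $\alpha_k=0$
> **for** each cycle
>   **step 1:** take one step with $\beta_k=0$, then $K-1$ steps with $\beta_k=\overline\beta$
>   **step 2:** take $K$ steps with $\beta_k=\underline\beta$
> **end for**

**Theorem 4.** *Let Assumption 1 hold and let $M\ge1$. After $i$ cycles of Algorithm 2, $\mathbb E\,\mathcal E_{2Ki}\le8^{-i}\mathcal E_0$.*

The first phase solves the flat directions while allowing the risk to grow by $e^{\mathcal O(M)}$. The second phase removes this growth. For $\ell^{10}\le\tilde\kappa\le\sqrt\kappa$, Theorems 1 and 4 show that the best schedule under Assumption 2 needs $\Theta(\kappa/\ln\kappa)$ iterations in the worst case to reach relative accuracy $1/50$. The constants are large, and we claim no practical speedup.

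## 5 Concluding Remarks

With momentum in $[0,1]$, worst-case polynomial acceleration on least squares is decided by the lookahead. The threshold is the statistical condition number, up to logarithms. Heavy ball and Nesterov momentum lie below it once $\tilde\kappa\ge\ln^{10}\kappa$. Our lower bounds concern the last iterate, scalar parameters, and fresh batches of a fixed size.

Three questions remain: 1) At high accuracy, our lower and upper bounds differ by a factor $\ln\kappa$. Which one is tight? 2) Can the factor $\ln^{10}\kappa$ in the threshold be reduced? 3) Is there a similar threshold for coordinate-wise methods such as Adam?

## Appendix A: Proofs of the Lemmas

Lemmas 1 and 2 test the trajectory against a chosen combination of the noise directions. This is a Hilbert-space form of the classical Gaussian change of measure. We use throughout that $\mathbf e_s,\mathbf p_s,\mathbf y_s$ are orthogonal to $\boldsymbol\xi_k$ for $k\ge s$.

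### A.1 Proof of Lemma 1

Let $\mathbf u=\mathbf e_0/\|\mathbf e_0\|^2-\sum_{s<t}\boldsymbol\xi_s/\sigma_s$. If $\langle\mathbf u,\mathbf e_s\rangle=\langle\mathbf u,\mathbf e_{s-1}\rangle=1$ and $s<t$, then $\langle\mathbf u,\mathbf y_s+\sigma_s\boldsymbol\xi_s\rangle=0$, so $\langle\mathbf u,\mathbf e_{s+1}\rangle=1$. By induction, $\langle\mathbf u,\cdot\rangle=1$ on $\mathbf e_t+\mathbb R\,\mathbf p_t$. Hence $\delta_t\ge1/\|\mathbf u\|$. ∎

### A.2 Proof of Lemma 2

Let $H$ be the expression in parentheses in the lemma. We may assume that $t>r$ and $H>0$. Let $\mathbf u_r$ be the point of the ray at time $r$ nearest to the origin. Then $\langle\mathbf u_r,\cdot\rangle\ge(\delta_r^+)^2$ on the ray, and so $\langle\mathbf u_r,\mathbf p_r\rangle\ge0$. For $r\le k\le t$, put

$$\phi_k=\langle\mathbf u_r,\mathbf e_r+(X_k-X_r)\mathbf p_r\rangle+\lambda^2\sum_{r\le s<k}\eta_{k,s}\eta_{t,s}\sigma_s^2 .$$

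This sequence is nonnegative and nondecreasing, and $\phi_t\ge H$.

For $s=r,\dots,t-1$ in turn, let $\hat y_s=\langle\mathbf u_s,\mathbf y_s\rangle$. Put $s$ in a set $S$ if

$$\lambda\eta_{t,s}>1/n,\quad\text{or}\quad t-s<\bar\alpha,\quad\text{or}\quad|\hat y_s|>4\phi_t,\tag{5}$$

and define

$$\mathbf u_{s+1}=\mathbf u_s-\big(\lambda\eta_{t,s}\sigma_s+1_{s\in S}\,\hat y_s/\sigma_s\big)\boldsymbol\xi_s .$$

Then $\langle\mathbf u_t,\mathbf y_s\rangle=\hat y_s$, and (4) gives

$$f_k:=\langle\mathbf u_t,\mathbf e_k\rangle=\phi_k-\psi_k,\qquad \psi_k=\lambda\sum_{r\le s<k,\ s\notin S}\eta_{k,s}\hat y_s .$$

Each $\eta_{k,s}$ increases with $k$, so the total variation of $\psi$ is at most $4\phi_t/32=\phi_t/8$. Hence both $\max|f_k|$ and the total variation of $f$ are at most $9\phi_t/8$.

*The set $S$ is small.* The first condition in (5) holds for at most $n/32$ steps, and the second for at most $\bar\alpha$. If the third holds and $s>r$, then $\bar\alpha|f_s-f_{s-1}|>2\phi_t$. It therefore holds for at most $\bar\alpha+1$ steps. Thus $|S|\le n/2$.

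*The test vector is short.* By (3), $\hat y_s^2\le\|\mathbf u_s\|^2\sigma_s^2/n$. Therefore

$$\|\mathbf u_{s+1}\|^2\le(1+2\cdot1_{s\in S}/n)\|\mathbf u_s\|^2+2\lambda^2\eta_{t,s}^2\sigma_s^2,$$

which gives $\|\mathbf u_t\|^2\le2eH$.

*The inner products are large.* For $s\notin S$, we have $\alpha_ta_sb_{t-1}\le(t-s)a_sb_{t-1}\le\eta_{t,s}$. Hence $\alpha_t|\psi_t-\psi_{t-1}|\le\phi_t/8$. Since $\phi$ is nondecreasing, both $\langle\mathbf u_t,\mathbf e_t\rangle$ and $\langle\mathbf u_t,\mathbf y_t\rangle$ are at least $3\phi_t/4\ge3H/4$.

By Cauchy–Schwarz, both squared norms are at least $9H/(32e)\ge H/10$. ∎

### A.3 Proof of Lemma 3

In this proof, $C$ does not depend on $B$. We fix $B$ first and then take $\kappa$ large. Put $\chi_s=a_s\sigma_s\|\mathbf e_s\|$. Since $\mathbf e_{s+1}\wedge\mathbf p_{s+1}=\mathbf e_s\wedge\mathbf p_{s+1}$ and $\mathbf y_s=\mathbf e_s+\alpha_sb_{s-1}\mathbf p_s$,

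$$\Delta_{s+1}^2=(1-a_s\alpha_sb_{s-1})^2\Delta_s^2+\chi_s^2 .$$

If $\hat\gamma_s=\gamma_s$, then $2a_s\alpha_sb_{s-1}\le4\bar\alpha\hat\gamma_s\le D\hat\gamma_s/(4B)$. Otherwise $D\hat\gamma_s/(4B)=2/D$. In that case we use $\alpha_sb_{s-1}\Delta_s=\|\mathbf e_s\wedge\mathbf y_s\|\le\|\mathbf e_s\|\sigma_s/\sqrt D$ to get

$$2a_s\alpha_sb_{s-1}\Delta_s^2\le2\Delta_s\chi_s/\sqrt D\le\chi_s^2/2+2\Delta_s^2/D .$$

In both cases,

$$\Delta_{s+1}^2\ge\Big(1-\frac{D\hat\gamma_s}{4B}\Big)\Delta_s^2+\frac{\chi_s^2}2 .\tag{6}$$

The numbers $D\hat\gamma_s/(4B)$ sum to at most $1/2$, which proves (i).

Suppose that (ii) fails. Scale the vectors and the $\sigma_s$ so that $\Delta_r=1$. Then $1/2\le\Delta_s^2<2$ throughout, and (6) gives $\sum_s\chi_s^2\le4$.

Split $[r,t)$ into consecutive *flights*. A flight $[k,k')$ ends at the first $k'$ with $\|\mathbf p_{k'}-\mathbf p_k\|>\|\mathbf p_k\|/2$, or at $t$. For one flight, put

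$$P=\|\mathbf p_k\|^2,\qquad G=\sum_{k\le s<k'}\chi_s^2,\qquad \omega=\min\{1,DP\},\qquad \nu_s=\min\{\|\mathbf e_s\|,\|\mathbf y_s\|\}.$$

Within the flight, $\nu_s\ge\Delta_s/\|\mathbf p_s\|\ge1/(3\sqrt P)$. The component of $\mathbf e_s$ along $\mathbf p_k$ grows by at least $\sqrt P/2$ per step. So, if the steps are ranked by increasing $\|\mathbf e_s\|$, the step of rank $i$ has $\|\mathbf e_s\|\ge(i-1)\sqrt P/4$. These two bounds give

$$\sum_{k\le s<k'}\|\mathbf e_s\|^{-2}\le C(1+P).$$

*Every flight except the last has $\omega\le CG$.* We have $a_s\|\mathbf y_s\|\le\chi_s/(\sqrt D\|\mathbf e_s\|)$ and $a_s\sigma_s\le3\sqrt P\chi_s$. Therefore

$$\frac{\sqrt P}2\le\sum a_s\|\mathbf y_s\|+\Big(\sum a_s^2\sigma_s^2\Big)^{1/2}\le C\sqrt{\frac{G(1+P)}D}+3\sqrt{GP}.$$

Thus $P\le CG(1/D+P)$, as claimed.

*Every flight has $D\sum\hat\gamma_s\le G+C\sqrt B\,\omega$.* Let $i_0=D/\sqrt B$, which is at least $2+24\bar\alpha$. Since $\|\mathbf y_s-\mathbf e_s\|\le3\bar\alpha\sqrt P$, a step of rank $i\ge i_0$ has $\nu_s\ge i\sqrt P/8$. Hence

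$$\sum_{\text{rank}\ \ge\ i_0}\nu_s^{-4}\le C\sum_{i\ge i_0}\min\{P^2,\ i^{-4}P^{-2}\}\le C\min\{P,1/i_0\}.$$

If $P\le1/D$, keep all steps. Those of rank below $i_0$ add at most $81i_0P^2\le81P$ to this sum. If $P>1/D$, discard the steps of rank below $i_0$. They contribute at most $8\sqrt B=8\sqrt B\,\omega$ to $D\sum\hat\gamma_s$.

In both cases the kept steps satisfy $D\sum\nu_s^{-4}\le C\sqrt B\,\omega$. Since $\gamma_s\le2a_s\le2\chi_s/(\sqrt D\nu_s^2)$, they also satisfy

$$D\sum\gamma_s\le2\sqrt G\,\Big(D\sum\nu_s^{-4}\Big)^{1/2}\le G+C\sqrt B\,\omega .$$

Finally, sum over the flights. We have $\sum G\le4$ and $\sum\omega\le4C+1$, so $B\le C\sqrt B$. This is false for a large enough absolute constant $B$. ∎

## Appendix B: Proof of Proposition 1

Keep the ratios $\sigma_{j,s}^2/(n_j\rho_s)$ fixed, taking them to be $1$ when $\rho_s=0$. The trajectory is then continuous in the $\beta_s$, so we may assume that all $\beta_s>0$. We take $c_0\le1/4$, so that $T_0\le\kappa/4$. The constants $C,C_1,C_2$ below do not depend on $c_0$.

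Suppose that $t$ is the first time at which

$$\min\{\|\mathbf e_{J,t}\|^2,\|\mathbf y_{J,t}\|^2\}<F_t=:F .$$

Then $\rho_s\ge F_s\ge F$ for all $s<t$.

**Step 1: an interval without blow-up.** For $k\le t$, we have $\sum_{s<k}1/F_s\le2T_0/F_k$. Lemma 1 gives $\delta_{j,k}^{-2}\le\kappa+2T_0/F_k$, and hence

$$\delta_{j,k}^2\ge F_k/\kappa\qquad\text{for all }j\text{ and all }k\le t.\tag{7}$$

Let $r\le t$ be the last time with $(\delta_{J,r}^+)^2\ge10F$. If $t<T_0$, time $0$ has this property. Otherwise time $t-T_0$ has it, by (7). So $r$ exists and $t-r\le T_0$.

For $s\in[r,t)$, the component along $\boldsymbol\xi_{J,s}$ shows that $\delta_{J,s+1}^+\ge\gamma_s\mu\sigma_{J,s}$. Since $r$ is the last such time and $\mu\ge16/\kappa$,

$$\gamma_s^2\rho_s\le\kappa^2F\qquad\text{for }s\in[r,t).\tag{8}$$

From now on, all steps lie in $[r,t)$. Call a step *active* if $\gamma_s\ge\kappa^{-2}$. Active steps satisfy

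$$F\le\rho_s\le\kappa^6F,\tag{9}$$

and the other steps have total mass at most $1/\kappa\le1/D$. Put

$$\eta_s=\eta_{t,s},\qquad z=\sum_s\min\{\mu\eta_s,1/n\}.$$

We will show that $z\le1/32$. Lemma 2 in block $J$ then contradicts the choice of $t$.

**Step 2: each window has little mass.** The $i$th *window* is the interval $\{s:2^{-i}\le b_s<2^{1-i}\}$. We claim that its mass is at most $C_1\ell/D$.

Work in block $0$, and rescale so that $b_s\in[1,2)$ on the window. Suppose that its mass is at least $(N+2)\cdot2B/D$ for an integer $N\ge1$. Let $k-1$ be its first active step. The component along $\boldsymbol\xi_{k-1}$ gives $\|\mathbf p_k\|\ge\kappa^{-2}\sqrt F$. With (7), this shows that $\Delta_k>0$.

The part of the window before $k$ has mass at most $2B/D$, and each step has mass at most $B/D$. We can therefore apply Lemma 3(ii) $N$ times, restarting at each doubling time. Mass at least $2B/D$ remains, so there is a next active step $s$ in the window. By Lemma 3(i), $\Delta_s^2\ge2^{N-1}\Delta_k^2$.

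By (3) and (8), each step changes $\mathbf p$ by at most $(1+\sqrt{20D})\kappa\sqrt F\le\kappa^2\sqrt F$. Hence $\|\mathbf p_s\|\le\kappa^5\|\mathbf p_k\|$, and

$$\rho_s\ge\delta_s^2=\frac{\Delta_s^2}{\|\mathbf p_s\|^2}\ge2^{N-1}\kappa^{-10}\delta_k^2\ge2^{N-1}\kappa^{-11}F .$$

By (9), $2^{N-1}\le\kappa^{17}$. This proves the claim.

Call a step *large* if $\gamma_s>8B/D^2$, and *small* otherwise. Large steps are active, and a window contains at most $C_1\ell D$ of them. If $s$ lies $h$ windows before $k$, then $b_k/b_s\le2^{1-h}$. Therefore

$$\sum_{s\text{ small}}\eta_s=\sum_{k\in[r,t)}\ \sum_{s\le k,\ s\text{ small}}\gamma_s\frac{b_k}{b_s}\le\frac{4C_1\ell T_0}D .\tag{10}$$

**Step 3: large steps inject little noise at each scale.** Group the window indices into consecutive *classes* of $\lceil\log_2\kappa\rceil$ indices. Class $l$ contains $N_l\le2C_1\ell^2D$ large steps. If $s'$ lies at least two classes after $s$, then

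$$X_t-X_{s'}\le T_0b_{s'}\le b_s/2\le(X_t-X_s)/2,$$

so $\eta_{s',s}\ge\eta_s/2$. For $1\le j\le J$, put

$$v_{j,l}=n\lambda_j^2\sum_{s\text{ large, in class }l}\eta_s^2,\qquad V_j=\sum_l\min\{1,v_{j,l}\}.$$

We claim that

$$V_j\le C_2\ell\,(1+z\lambda_j/\mu).\tag{11}$$

We have $\sum_s\min\{\lambda_j\eta_s,1/n\}\le z\lambda_j/\mu$, and each term is at most $1/64$. So $[r,t)$ splits into at most $1+64z\lambda_j/\mu$ intervals, on each of which this sum is at most $1/32$. Since $\min\{1,\cdot\}$ is subadditive, it suffices to bound the contribution of one interval $I$ by $C\ell$.

For $s'\in I$, we have $\eta_{s',s}\le\eta_s$, so Lemma 2 and (3) give

$$\rho_{s'}\ge\frac{n\lambda_j^2}{10}\sum_{s\in I,\ s<s'}\eta_{s',s}^2\,\rho_s .$$

Restrict $v_{j,l}$ to $I$ and consider the classes of one parity. Merge them in order into groups, closing a group once its sum of $\min\{1,v_{j,l}\}$ reaches $80$. Each group then has sum at most $81$.

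By the last display and $\eta_{s',s}\ge\eta_s/2$, the minimum of $\rho$ over the large steps of a closed group is at least twice the minimum for the previous group. By (9), there are at most $1+6\log_2\kappa$ closed groups. Adding the unclosed group and the other parity proves (11).

**Step 4: summing over scales.** Let $z_l$ be the contribution to $z$ of the large steps in class $l$. Put $\varepsilon=\sqrt{2C_1}\,\ell^{-5/2}\le1$, so that $N_l/n\le\varepsilon^2$. By Cauchy–Schwarz,

$$z_l\le\frac\mu{\lambda_j}\sqrt{\frac{N_lv_{j,l}}n}\qquad\text{for every }1\le j\le J.\tag{12}$$

First consider a class with $v_{1,l}\ge1$. Let $j$ be the largest index with $v_{j,l}\ge1$. If $j<J$, then (12) at index $j+1$ gives $z_l\le2\varepsilon\mu/\lambda_j$. If $j=J$, the same bound follows from $z_l\le N_l/n$. At most $V_j$ classes have index $j$. By (11), these classes contribute at most

$$2\varepsilon\sum_{j=1}^J\frac\mu{\lambda_j}V_j\le2\varepsilon C_2\ell\,(2+Jz)\le C\ell^{-1/2}(1+z).$$

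For the other classes, use (12) with $j=1$, together with $\sum_lN_l\le T_0$ and $n\lambda_1\ge D/2$. They contribute at most

$$\frac\mu{\lambda_1}\sqrt{\frac{T_0V_1}n}\le\sqrt{\frac{2\mu T_0}D\,C_2\ell\,(1+z)} .$$

Now $\mu\ell T_0/D\le16c_0$. Adding the small steps from (10) gives

$$z\le C\big(\sqrt{c_0}+\ell^{-1/2}\big)(1+z).$$

For $c_0$ small and $\kappa$ large, this forces $z\le1/32$. ∎

## Appendix C: Proofs of Theorems 1 and 2

Write $\mathbf y_s=\mathbf A^{1/2}(\mathbf q^s-\mathbf w^*)$ for the full query error. Then

$$\mathbf A^{1/2}\mathbf g^s=\mathbf A\mathbf S_s\mathbf y_s,\qquad \mathbf S_s=\mathbf Z_s^\top\mathbf Z_s/m,$$

where $\mathbf Z_s$ is an $m\times d$ standard Gaussian matrix independent of the past. Given the past, $(\mathbf S_s-\mathbf I)\mathbf y_s$ has mean zero and covariance

$$(\|\mathbf y_s\|^2\mathbf I+\mathbf y_s\mathbf y_s^\top)/m .\tag{13}$$

**Proof of Theorem 1.** We have $d_j\le5mn_j$ and $\sum_jn_j\lambda_j\le3D$. Hence

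$$\frac{\mathrm{Tr}(\mathbf A)+1}m\le16D=L,\qquad \frac{d+1}m\le5D(1+2\ell^8)+1\le\tilde\kappa .$$

With (13), this verifies Assumption 1.

For a schedule, regard block $j$ as the Hilbert space of square-integrable random vectors in $\mathbb R^{d_j}$. Let $\sigma_{j,s}\boldsymbol\xi_{j,s}$ be the block-$j$ part of $(\mathbf S_s-\mathbf I)\mathbf y_s$, with $\boldsymbol\xi_{j,s}$ of unit norm. If that part vanishes, enlarge the space and take any new orthogonal unit vector.

These noise terms are martingale differences, so they are orthogonal to each other and to $\mathbf e_{j,0}$. By (13), $4n_j\rho_s\le\sigma_{j,s}^2\le6n_j\rho_s$. Proposition 1 gives $\mathbb E\,\mathcal E_t\ge F_t$, and $\mathcal E_0\le2$. ∎

**Proof of Theorem 2.** Let $\mathbf u=\mathbf y_s/\|\mathbf y_s\|$, or a fixed unit vector if $\mathbf y_s=\mathbf 0$. It is determined before batch $s$ is drawn. Put $\chi_s=\|\mathbf Z_s\mathbf u\|$, take an independent $\nu_s\sim\mathcal N(0,1)$, and define

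$$\mathbf z_s=(\mathbf I-\mathbf u\mathbf u^\top)\mathbf Z_s^\top\mathbf Z_s\mathbf u/\chi_s+\nu_s\mathbf u .$$

Given the past, $\mathbf Z_s\mathbf u$ is independent of $\mathbf Z_s(\mathbf I-\mathbf u\mathbf u^\top)$, so $\mathbf z_s\sim\mathcal N(\mathbf 0,\mathbf I)$. The $\mathbf z_s$ are therefore independent standard Gaussian vectors, whatever the rule. Rearranging gives

$$\mathbf S_s\mathbf y_s=\frac{\chi_s(\chi_s-\nu_s)}m\Big(\mathbf y_s+\frac{\|\mathbf y_s\|}{\chi_s-\nu_s}\,\mathbf z_s\Big).\tag{14}$$

Let $\boldsymbol\xi_{j,s}$ be the block-$j$ part of $\mathbf z_s$, divided by $\sqrt{d_j}$. Consider two events.

(a) For all $s<T$, we have $\sqrt{m/2}\le\chi_s-\nu_s\le\sqrt{2m}$.

(b) For each $j$, the Gram matrix of $\mathbf e_{j,0}/\|\mathbf e_{j,0}\|,\boldsymbol\xi_{j,0},\dots,\boldsymbol\xi_{j,T-1}$ has its eigenvalues in $[1/2,2]$.

By Gaussian concentration, (a) fails with probability at most $CTe^{-cm}$.

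For (b), we use that the singular values of a $d'\times k$ standard Gaussian matrix, $k\le d'$, lie within $\sqrt k+u$ of $\sqrt{d'}$ with probability at least $1-2e^{-u^2/2}$ [Davidson and Szarek, 2001, Theorem II.13]. By rotation invariance, the first vector in (b) may be replaced by an independent normalized Gaussian vector. Take $k=T+1$ and $u=\sqrt{d_j}/20$, and note that $d_j\ge4mD\ge4\ell T$. Then (b) fails with probability at most $\sum_j2e^{-d_j/800}\le Ce^{-cm}$.

Fix an outcome in both events. On the span of the vectors in (b), use the inner product that makes them orthonormal. This changes squared norms by a factor of at most $2$ and preserves $\|\mathbf e_{j,0}\|$. By (14), the realized trajectory solves (2) with the nonnegative learning rates $\gamma_s\chi_s(\chi_s-\nu_s)/m$ and with

$$\sigma_{j,s}^2=\frac{d_j\|\mathbf y_s\|^2}{(\chi_s-\nu_s)^2}\in[\,n_j\rho_s,\ 20n_j\rho_s\,].$$

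Here $\|\mathbf y_s\|$ is Euclidean and $\rho_s$ uses the new norms. Proposition 1 holds for every parameter sequence, including the realized one. Hence $\mathcal E_t\ge F_t/2$ for all $t\le T$, and $\mathcal E_0\le2$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

We use the potential of Jain et al. [2018]. Translate so that $\mathbf w^*=\mathbf 0$. Put $a=\alpha/\beta$ and

$$\mathbf u^k=\mathbf w^{k-1}+a(\mathbf w^k-\mathbf w^{k-1}),\qquad \mathbf z^k=\mathbf q^k+(\mathbf q^k-\mathbf u^k)/\theta .$$

Then $\mathbf q^k-\mathbf u^k=\frac{Q-1}{Q+1}(\mathbf w^k-\mathbf w^{k-1})$, and (1) gives

$$\mathbf u^{k+1}=\mathbf q^k-\frac{\mathbf g^k}{2L},\qquad \mathbf z^{k+1}=\theta\mathbf q^k+(1-\theta)\mathbf z^k-\frac\theta\mu\mathbf g^k .$$

Condition on the past and drop the index $k$. Assumption 1 gives $\mathbb E\|\mathbf g\|^2\le2L\|\mathbf q\|_{\mathbf A}^2$ and $\mathbb E\|\mathbf g\|_{\mathbf A^{-1}}^2\le2\tilde\kappa\|\mathbf q\|_{\mathbf A}^2$. Using convexity of the squared norm,

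$$\mathbb E\|\mathbf u^{k+1}\|^2\le\|\mathbf q\|^2-\frac{\|\mathbf q\|_{\mathbf A}^2}{2L},$$

$$\mu\,\mathbb E\|\mathbf z^{k+1}\|_{\mathbf A^{-1}}^2\le(1-\theta)\mu\|\mathbf z\|_{\mathbf A^{-1}}^2-\theta\|\mathbf q\|^2-2(1-\theta)\langle\mathbf q,\mathbf q-\mathbf u\rangle+\frac{\|\mathbf q\|_{\mathbf A}^2}{2L}.$$

Add these and use $2\langle\mathbf q,\mathbf q-\mathbf u\rangle\ge\|\mathbf q\|^2-\|\mathbf u\|^2$. The potential $W_k=\|\mathbf u^k\|^2+\mu\|\mathbf z^k\|_{\mathbf A^{-1}}^2$ then satisfies $\mathbb EW_k\le(1-\theta)^kW_0$, with $W_0\le2\mathcal E_0/\mu$.

Finally, $\mathbf w^k=(1-1/a)\mathbf w^{k-1}+\mathbf u^k/a$ and $2\theta/(1+\theta)\le1/a\le1$. Convexity and induction give $\mathbb E\|\mathbf w^k\|^2\le2(1-\theta)^kW_0$. Multiplying by $L$ proves the theorem. ∎

## Appendix E: Proof of Theorem 4

**A scalar estimate.** Let $3/4\le\beta\le1$ and $0<h\le1$. Consider $v'=\beta v-hx$ and $x'=x+v'$, and put $N=v^2+hx^2$. After $k$ steps,

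$$N_k\le6N_0,\qquad\text{and}\qquad N_k\le6\beta^kN_0\ \text{ if }h\ge(1-\beta)^2 .\tag{15}$$

Indeed, one step decreases $\frac{1+\beta}2v^2+hx^2-hxv$ by $\frac{1-\beta}2(v+v')^2$. It multiplies $\beta v^2+hx^2+(1-\beta-h)xv$ by exactly $\beta$. The first form lies in $[N/4,3N/2]$, and so does the second when $h\ge(1-\beta)^2$.

**One cycle.** Each cycle starts from rest, so it suffices to treat the first. Put $r_t=\mathbb E\,\mathcal E_t$ and $\varphi=72\gamma L=72M^2/\kappa$. Then $\underline\beta=1-3\varphi\ge3/4$ and $504M\le\varphi K\le576M$. By linearity, there are polynomials $P_t,G_{t,s}$ with

$$\mathbf w^t-\mathbf w^*=P_t(\mathbf A)(\mathbf w^0-\mathbf w^*)-\sum_{s<t}G_{t,s}(\mathbf A)\boldsymbol\zeta^s,$$

and the terms are orthogonal in expectation.

For an eigenvalue $\lambda$, the number $h=\gamma\lambda$ lies in $[(1-\overline\beta)^2,1]$. Applying (15) once per phase gives $P_t(\lambda)^2\le6$ for $t\le K$, and $P_t(\lambda)^2\le36e^{-7}<1/30$ for $K\le t\le2K$.

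An impulse starts with $N\le2\gamma^2$, so $\lambda G_{t,s}(\lambda)^2\le72\gamma$. Hence $r_t\le6r_0+\varphi\sum_{s<t}r_s$, and

$$r_t\le6r_0(1+\varphi)^t\le6e^{1152M}r_0\qquad(t\le2K).\tag{16}$$

For $K\le t\le2K$, we treat $h\ge9\varphi^2$ and $h<9\varphi^2$ separately in (15). This gives

$$\lambda G_{t,s}(\lambda)^2\le72\gamma\,\underline\beta^{\,t-\max\{s+1,K\}}+648\varphi^2/\lambda .$$

By Assumption 1, (16), and $\tilde\kappa/\kappa=e^{-1200M}$, the second term contributes to $r_t$ at most

$$648\varphi^2\tilde\kappa\cdot2K\cdot6e^{1152M}r_0\le4\cdot10^8M^3e^{-48M}r_0\le r_0/100 .$$

Therefore

$$r_t\le r_0/16+U_t,\qquad U_t:=\varphi\sum_{s<t}\underline\beta^{\,t-\max\{s+1,K\}}r_s .$$

By (16), $U_K\le6e^{\varphi K}r_0$. For $K\le t<2K$,

$$U_{t+1}=\underline\beta U_t+\varphi r_t\le(1-2\varphi)U_t+\varphi r_0/16 .$$

So $U_{2K}\le6e^{-\varphi K}r_0+r_0/32$, and $r_{2K}\le r_0/8$. ∎
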